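# On the Undecidability of Convergence for Off-Policy Linear TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when off-policy temporal difference (TD) learning with linear function approximation keeps the tabular guarantee: convergence under every behavior policy that explores forever, stationary or not. We prove that this property is undecidable. For each rational discount factor, we construct one deterministic MDP with zero rewards and one set of 21 features. Given a target policy for this MDP, no algorithm can tell whether Expected Sarsa converges under every exploring behavior or has unbounded iterates under some exploring behavior. The result holds for constant and for diminishing step-sizes, and it extends to sampled TD(0). It persists under the promise that every stationary behavior policy is stable. The proof develops a synchronization technique that makes rank-one updates, applied in arbitrary order, simulate products of general matrices. It also shows that boundedness of continuous-time switched linear systems is undecidable.

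## 1 Introduction

Tabular TD methods such as Q-learning and Expected Sarsa have a strong guarantee. With suitable step-sizes, they converge under any behavior policy that keeps updating every state-action pair, even if that policy changes with time and history (Watkins and Dayan 1992; Tsitsiklis 1994; van Seijen et al. 2009). With linear function approximation the guarantee can fail, even when the true value function is representable (Baird 1995).

Which features keep the guarantee? Architectures that do not expand the maximum norm have long been known to be safe for approximate value iteration (Gordon 1995; Tsitsiklis and Van Roy 1996), but this condition is only sufficient. For one fixed behavior policy there is an exact criterion: the eigenvalues of a key matrix must have negative real parts (Ghosh and Bellemare 2020; Yang et al. 2021). However, the behavior of a learning agent is rarely fixed, and to our knowledge no exact criterion is known when it changes. This leaves three questions:

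1. Is there an effective necessary and sufficient condition for convergence under all exploring behaviors?
2. If not, can every convergent instance at least be certified, for example by a Lyapunov function from a checkable family?
3. Does it help to know that every stationary behavior is stable?

**Our Main Works.** We answer all three questions negatively. Theorem 1 reduces Post's correspondence problem to the convergence of Expected Sarsa. The MDP and the features are fixed, and only the target policy varies. The theorem also shows that the convergent instances are not recursively enumerable, which settles the second question. Corollary 1 settles the third.

Boundedness of products of general matrices is known to be undecidable (Blondel and Tsitsiklis 2000), but that result does not apply to TD learning. A TD update is the identity plus a small matrix of rank one. A general matrix must therefore be spread over many updates, and the behavior policy can reorder them, repeat them or leave them unfinished. Our main tool, Lemma 2, uses opposite signs to make any such deviation cost more than it can gain.

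Finally, we extend the result to sampled TD(0) (Corollary 2) and to switched linear differential equations (Corollary 3). Table 1 compares these results with earlier work.

### Notations

We write $e_k$ for the $k$-th unit vector and $\mathbf 1$ for the all-ones column vector. On matrices, $\|\cdot\|_\infty$ is the operator norm induced by the maximum norm. A matrix is *Hurwitz* if all its eigenvalues have negative real parts.

An instance of Post's correspondence problem (PCP) consists of seven pairs $(u_i,u_i')$ of words over $\{1,2\}$. A *solution* is a nonempty sequence $i_1,\dots,i_n$ with $u_{i_1}\cdots u_{i_n}=u'_{i_1}\cdots u'_{i_n}$.

**Fact 1** (Matiyasevich and Sénizergues 2005). *No algorithm decides whether a given PCP instance with seven pairs has a solution.*

## 2 Preliminary

We consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma\in(0,1)$. The action-value function $q^\pi$ of a target policy $\pi$ is approximated by $\phi(s,a)^\top\theta$, where the features $\phi(s,a)$ span $\mathbb R^p$. As in Baird's example, all rewards are zero. Thus $q^\pi$ is represented exactly by $\theta=0$.

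**Expected Sarsa.** Along a trajectory $S_0,A_0,S_1,A_1,\dots$, the update is
$$
\theta_{t+1}=\theta_t+\alpha_t\,\phi(S_t,A_t)\Big(\gamma\sum_{a}\pi(a|S_{t+1})\phi(S_{t+1},a)-\phi(S_t,A_t)\Big)^{\!\top}\theta_t. \tag{1}
$$

**Assumption 1.** *The step-sizes are deterministic, $0<\alpha_t<1/\max_{s,a}\|\phi(s,a)\|_2^2$, and $\sum_t\alpha_t=\infty$.*

This allows both small constant step-sizes and Robbins–Monro step-sizes.

**Exploring Behavior.** A behavior policy may choose $A_t$ as any randomized function of the history. A trajectory is *exploring* if
$$
\sum_t\alpha_t\,\mathbb I\{S_t=s,A_t=a\}=\infty\qquad\text{for all }(s,a).
$$
A behavior policy is exploring if its trajectory is almost surely exploring. This is the exploration condition of the tabular theory.

## 3 Stability under Changing Behavior

**Stability Criteria.** A stationary behavior policy with stationary distribution $\xi$ has the key matrix
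$$
A=\mathbb E_\xi\Big[\phi(S_t,A_t)\Big(\gamma\sum_a\pi(a|S_{t+1})\phi(S_{t+1},a)-\phi(S_t,A_t)\Big)^{\!\top}\Big].
$$
The mean iteration $\theta\leftarrow(I+\alpha A)\theta$ converges to zero from every initial point for small $\alpha$ if and only if $A$ is Hurwitz (Ghosh and Bellemare 2020; Yang et al. 2021, Theorem 1). The tabular guarantee asks for more.

**Definition 1** (Universal Stability). *Fix step-sizes satisfying Assumption 1. An MDP with features and a target policy is universally stable if $\theta_t\to0$ almost surely, for every $\theta_0$ and every exploring behavior policy.*

**Example 1.** Let $\mathcal S=\mathcal A=\{0,\dots,4\}$, and let the next state be the action just taken. The features depend only on the action:
$$
\phi(0)=0,\quad \phi(1)=e_1,\quad\phi(2)=e_2,\quad\phi(3)=\tfrac2\gamma e_2,\quad\phi(4)=-\tfrac2\gamma e_1 .
$$
The target policy takes action 3 in state 1, action 4 in state 2, and action 0 elsewhere. A stationary behavior with action frequencies $d_a>0$ has
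$$
A=\begin{pmatrix}-d_1-4d_4/\gamma^2&2d_1\\-2d_2&-d_2-4d_3/\gamma^2\end{pmatrix}.
$$
The trace is negative and the determinant is positive, so $A$ is always Hurwitz. Yet a long run of action 1 followed by a long run of action 2 multiplies the second parameter by approximately $-4$.

So the spectral criterion does not characterize universal stability. Our main theorem shows that no effective criterion does.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$. There exist a deterministic MDP with 202 states, 202 actions and zero rewards, a feature map into $\mathbb Q^{21}$, and an algorithm that maps each PCP instance to a rational target policy, such that the following hold under Assumption 1.*

*(I) If the instance has no solution, then $\sup_t\|\theta_t\|_\infty\le2\|\theta_0\|_\infty$ along every trajectory, and $\theta_t\to0$ along every exploring trajectory.*

*(II) If the instance has a solution, then for every $\theta_0\ne0$ there is an exploring trajectory with $\sup_t\|\theta_t\|_\infty=\infty$.*

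*Consequently, the set of universally stable rational target policies for this MDP is neither decidable nor recursively enumerable.*

The proof is in Appendix D.1.

**Remark 1.** The instances accepted by a system of machine-checkable certificates are recursively enumerable. Hence every sound system misses some convergent instance. This includes quadratic, polyhedral and sum-of-squares Lyapunov certificates of unbounded size.

**Remark 2.** The divergent behavior can have full support. At time $t$, follow the actions of (II) with probability $1-\delta2^{-t-1}$, and otherwise act uniformly. Almost surely there are only finitely many deviations, so this behavior is exploring. With probability at least $1-\delta$ there are none, and the iterates are unbounded.

## 4 Construction of the Hard Instance

We first express PCP as a sign problem for matrix products. The encoding is classical (Paterson 1970; Blondel and Canterini 2003), and we only adjust its normalization.

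Let $\Sigma=\{-1,1\}^3$. We call $\star=(1,1,1)$ the *stop letter* and use the other seven letters to index the PCP pairs. Given matrices $N_\sigma$ and a word $w$ over $\Sigma$, let $N_w$ be their product in the order of $w$. The empty product is $I$.

**Lemma 1.** *From a PCP instance one can compute a row vector $\zeta_0\in\mathbb Q^8$, a column vector $q\in\mathbb Q^8$ and matrices $N_\sigma\in\mathbb Q^{8\times8}$ for $\sigma\in\Sigma$, all with entries in $[-\frac12,\frac12]$, such that*
$$
\zeta_0\mathbf 1=0,\qquad \mathbf 1^\top q=0,\qquad N_\sigma\mathbf 1=0,\qquad\mathbf 1^\top N_\sigma=0,\qquad N_\star=0,
$$
*and the instance has a solution if and only if $\zeta_0N_wq>0$ for some word $w$.*

The proof is in Appendix A.

**Instructions.** Split the parameter as
$$
\theta=(x,y,h,z_1,z_2)\in\mathbb R^8\times\mathbb R^8\times\mathbb R^3\times\mathbb R\times\mathbb R .
$$
We call $v=(x,y,h)\in\mathbb R^{19}$ the *inner* coordinates and $h_1,h_2,h_3$ the *flags*. Put
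$$
\eta=2^{-5},\qquad\varepsilon=2^{-20},\qquad z=\tfrac12(z_1+z_2),\qquad c=\tfrac1{19}\big(\mathbf 1^\top+\zeta_0,\,-\mathbf 1^\top,\,\mathbf 1^\top\big).
$$
The row vector $c\in\mathbb R^{19}$ satisfies $\|c\|_1=1$ and $\frac1{38}\le|c_k|\le\frac3{38}$ for all $k$.

For $i,j\le8$, $l\le3$, $\sigma\in\Sigma$ and $s\in\{-1,1\}$, define the following *assignments*. Each changes one coordinate.
$$
\begin{aligned}
\mathsf X(i,\sigma,\pm):&\quad x_i\leftarrow\eta\sum_j\big(1+N_\sigma(i,j)\big)y_j+\eta\sum_l\sigma_lh_l\pm\big(1-11\eta+\varepsilon q_i\mathbb I\{\sigma=\star\}\big)z,\\
\mathsf Y(j,\pm):&\quad y_j\leftarrow-\eta\Big(x_j+\sum_ix_i\Big)\pm(1-9\eta)z,\\
\mathsf H(l,s,\pm):&\quad h_l\leftarrow s\eta\Big(\sum_jy_j-\sum_ix_i\Big)\pm(1-16\eta)z,\\
\mathsf Z_1:&\quad z_1\leftarrow\tfrac12(z_2+cv),\\
\mathsf Z_2:&\quad z_2\leftarrow\tfrac12(z_1-cv).
\end{aligned}
$$
There are three further kinds of instruction:

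- The *resets* $\mathsf R(k,+)$ and $\mathsf R(k,-)$, for $k\le21$, both set coordinate $k$ to zero.
- The *leak* maps $(z_1,z_2)$ to $(z_1-z,z_2-z)$.
- The *null* instruction does nothing.

In total there are $128+16+12+2+42+1+1=202$ instructions. Let $P_a$ be the matrix of instruction $a$. No assignment reads the coordinate it writes, and $P_a^2=P_a$ for all $a$.

**The MDP.** Both $\mathcal S$ and $\mathcal A$ are the set of instructions, and the next state is the action just taken. The features depend only on the action:
$$
\phi(a)=\begin{cases}e_k&\text{if $a$ is an assignment to coordinate $k$},\\ \pm\frac2\gamma e_k&\text{if }a=\mathsf R(k,\pm),\\ e_{20}+e_{21}&\text{if $a$ is the leak},\\0&\text{if $a$ is null}.\end{cases}
$$
Neither the MDP nor the features depend on the PCP instance.

Write the value stored by an assignment $a$ as $g_a^\top\theta$, so that $\|g_a\|_1\le1+\varepsilon$. In state $a$, the target policy takes $\mathsf R(k,\pm)$ with probability $\frac12\max\{\pm g_a(k),0\}$, and takes the null action with the remaining probability. In all other states it takes the null action.

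It follows that $\gamma\sum_{a'}\pi(a'|a)\phi(a')$ equals $g_a$ if $a$ is an assignment, and equals zero otherwise. Substituting into (1) gives
$$
\theta_{t+1}=\big(I+\alpha_t\kappa_{A_t}(P_{A_t}-I)\big)\theta_t, \tag{2}
$$
where $\kappa_a=4/\gamma^2$ for resets, $\kappa_a=2$ for the leak, and $\kappa_a=1$ otherwise. Assumption 1 gives $0<\alpha_t\kappa_a<1$. Each TD update therefore executes a fraction of one instruction.

## 5 Convergence Analysis

We first study products of the matrices $P_a$. A randomization argument in Appendix D then transfers the conclusions to the fractional updates (2).

### Synchronization by Cancellation

An instruction that writes an inner coordinate has the form $v_k\leftarrow rv\pm bz$. Here $b\ge0$, and the row vector $r$ has $r_k=0$ and $\|r\|_1\le\frac12$. Resets have $r=0$ and $b=0$.

We follow a linear functional of $v$ backward in time. For a row vector $\ell\in\mathbb R^{19}$ and such an inner instruction $a$, define
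$$
F_a\ell=\ell-\ell_ke_k^\top+\ell_kr,\qquad\text{so that}\qquad \ell v^{\rm after}=(F_a\ell)v^{\rm before}\pm b\ell_kz. \tag{3}
$$
We say that $a$ *fires* coordinate $k$ and *collects* $b|\ell_k|$. Neither operation depends on the sign $\pm$, so we omit that sign when firing.

The *payoff* of a firing sequence is the total amount collected plus $(1-8\varepsilon)$ times the $\ell_1$-norm of the final vector. Let $U_T(\ell)$ be the largest payoff over sequences of length at most $T$ that start from $\ell$. It is a maximum of seminorms, so it is a seminorm.

Call a row vector $\zeta\in\mathbb R^8$ *safe* if $\zeta\mathbf 1=0$, $\|\zeta\|_\infty\le\frac12$, and $\zeta N_wq\le0$ for all words $w$. The zero vector is safe. By Lemma 1, $\zeta_0$ is safe exactly when the PCP instance has no solution.

**Lemma 2** (Synchronization). *For every $T$, every safe $\zeta$ and every $l\le3$,*
$$
U_T(\mathbf 1^\top+\zeta,0,0)\le8,\qquad U_T(0,\mathbf 1^\top+\zeta,0)\le8,\qquad U_T(0,0,e_l^\top)\le1 .
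$$

The proof is in Appendix B.

**Motivation of the Signs.** View $\ell$ as signed mass. Firing $x$ sends mass of the same sign to $y$, while firing $y$ sends mass of the opposite sign to $x$. Starting one block before finishing the other therefore cancels mass. Changing the letter within the $x$-block cancels mass at a flag. Clearing a flag at that stage cancels mass at $x$ or at $y$.

Each such loss is much larger than $\varepsilon$. An optimal sequence must therefore apply whole matrices $N_\sigma$. It can then gain only at the stop letter, where the gain is a positive multiple of $\zeta N_wq$.

### Contraction and Amplification

A sequence of instructions is *complete* if it contains every instruction.

**Lemma 3** (Contraction). *Suppose that the PCP instance has no solution. Then every product of the matrices $P_a$ has $\|\cdot\|_\infty$-norm at most $B=\frac{1+2\varepsilon}{1-8\varepsilon}$. The product along any three consecutive complete sequences has norm at most $0.992$.*

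**Lemma 4** (Amplification). *Suppose that the PCP instance has a solution. Then for every $\theta\ne0$ and every $K$, some product $P$ of the matrices $P_a$ satisfies $\|P\theta\|_\infty>K$.*

Both proofs are in Appendix C. These lemmas yield Theorem 1 and the following corollaries, which we prove in Appendix D.

### Further Consequences

**Corollary 1.** *Universal stability remains undecidable under the promise that the key matrix is Hurwitz for every stationary behavior policy with full support.*

Next, consider a finite Markov chain with state features and zero rewards. Sampled TD(0) draws $S_t$ from a distribution $d_t$ and a successor $S_t'$ from the chain, independently over $t$. It then updates
$$
\theta_{t+1}=\theta_t+\alpha_t\phi(S_t)\big(\gamma\phi(S_t')-\phi(S_t)\big)^\top\theta_t .
$$

**Corollary 2.** *Fix a rational $\gamma\in(0,1)$, the features of Section 4, and step-sizes satisfying Assumption 1 and $\sum_t\alpha_t^2<\infty$. Given a rational transition matrix on the 202 states, it is undecidable whether sampled TD(0) satisfies $\mathbb E\|\theta_t\|_2^2\to0$ for every $\theta_0$ and every deterministic sequence $(d_t)$ with $\sum_t\alpha_td_t(s)=\infty$ for all $s$.*

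**Corollary 3.** *Given finitely many rational $21\times21$ matrices $G_i$ of rank one, it is undecidable whether all solutions of $\dot\theta=G_{i(t)}\theta$ are bounded for all piecewise constant switching signals $i(\cdot)$.*

| Setting | Reference | Result |
|---|---|---|
| Linear TD, one stationary behavior | Ghosh and Bellemare (2020); Yang et al. (2021) | Exact spectral criterion |
| Asynchronous linear iteration with delays | Chazan and Miranker (1969) | Exact spectral criterion |
| Desynchronized linear systems | Kozyakin (1990) | No semialgebraic criterion |
| Products of general matrices | Blondel and Tsitsiklis (2000) | Boundedness is undecidable |
| Switched linear ODE | Gurvits and Olshevsky (2009) | Stability is NP-hard |
| Switched linear ODE, rank one | **Corollary 3** | Boundedness is undecidable |
| Linear TD, all exploring behaviors | **Theorem 1** | Convergence and boundedness are undecidable |

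*Table 1: Stability criteria and hardness results for TD learning and related linear systems.*

## 6 Related Works

Ghosh and Bellemare (2020) study which representations make TD stable for a fixed data distribution. Blaser, Wang and Zhang (2026) connect the stability of differential TD across stationary behaviors to the D-stability problem. Stability across stationary behaviors is a first-order statement about real numbers, so it is decidable (Tarski 1951). Theorem 1 shows that decidability is lost once the behavior may change.

For an asynchronous iteration $x\leftarrow Wx+b$ that may read outdated coordinates, Chazan and Miranker (1969) characterize convergence by $\rho(|W|)<1$. TD learning reads current values, so the signs in $W$ matter. Kozyakin (1990) shows that absolute stability of desynchronized systems has no semialgebraic characterization. That result does not exclude an algorithm.

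The closest work is that of Blondel and Tsitsiklis (2000), which Blondel and Canterini (2003) extend to fixed dimension. We use their idea of feeding an automaton's output back into its input, so that exceeding a threshold causes growth. Our firing payoff resembles the discounted blind planning problem that Madani, Hanks and Condon (2003) prove undecidable. In these works, each letter applies a whole matrix in one step. The new ingredients here are Lemma 2, which enforces this for rank-one updates, and the leak argument in Lemma 3, which turns boundedness into convergence. For stability under continuous-time switching, the strongest earlier hardness result we know is the NP-hardness theorem of Gurvits and Olshevsky (2009).

## 7 Conclusion

No algorithm determines whether off-policy linear TD learning inherits the tabular convergence guarantee, even for one fixed MDP with 21 features. Every sound and checkable sufficient condition must therefore leave out some convergent instances.

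Our exploration condition is the classical one, which permits arbitrarily long gaps between visits. We do not settle the variant in which every action must have probability at least a given $\delta>0$ at every step.

## Appendix A: Proof of Lemma 1

For a word $w$ over the seven PCP letters, let $n(w)$ and $n'(w)$ be the integers whose ternary expansions are the two corresponding concatenations. An empty expansion represents zero. The digits lie in $\{1,2\}$, so the concatenations agree if and only if $n(w)=n'(w)$.

Define the row vector
$$
\psi(w)=\big(1,\;n,\;n',\;n^2,\;nn',\;n'^2,\;\mathbb I\{w\text{ is empty}\}\big)\in\mathbb Z^7 .
$$
Appending a letter changes $n$ and $n'$ by integer affine maps. Hence $\psi(w\sigma)=\psi(w)C_\sigma$ for computable integer matrices $C_\sigma$.

Choose $q'$ so that
$$
\psi(w)q'=1-\mathbb I\{w\text{ is empty}\}-(n-n')^2 .
$$
This integer is positive exactly when $w$ is a solution.

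Let $E=[I_7,-\mathbf 1]\in\mathbb Q^{7\times8}$ and $E^+=E^\top(EE^\top)^{-1}$. Then $EE^+=I$, $E\mathbf 1=0$ and $\mathbf 1^\top E^+=0$. Set
$$
\zeta_0=\psi(\text{empty word})E,\qquad N_\sigma=E^+C_\sigma E\ \ (\sigma\ne\star),\qquad N_\star=0,\qquad q=E^+q'.
$$
The zero-sum conditions hold. Moreover, $\zeta_0N_wq$ equals $\psi(w)q'$ if $w$ contains no $\star$, and equals zero otherwise. Scaling each object by a small positive rational puts its entries in $[-\frac12,\frac12]$ and preserves these signs. ∎

## Appendix B: Proof of Lemma 2

### B.1: Two Basic Estimates

Every inner assignment has $b=1-\|r\|_1+\beta$. The *bonus* $\beta$ equals $\varepsilon q_i$ for $\mathsf X(i,\star)$ and is zero otherwise. From (3),
$$
b|\ell_k|+\|F_a\ell\|_1=\|\ell\|_1+\beta|\ell_k|-\Lambda, \tag{4}
$$
where
$$
\Lambda=2\sum_{j:\ \ell_j\ell_kr_j<0}\min\{|\ell_j|,|\ell_kr_j|\}
$$
is the mass lost by cancellation. For a reset, (4) holds with $\beta=0$ and $\Lambda=|\ell_k|$. Since $\|r\|_1\le\frac12$, firing never increases $\|\ell\|_1$.

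Every inner instruction also satisfies $b+(1+2\varepsilon)\|r\|_1\le1+2\varepsilon$. Therefore
$$
b|\ell_k|+(1+2\varepsilon)\|F_a\ell\|_1\le(1+2\varepsilon)\|\ell\|_1 .
$$
Summing along a sequence gives
$$
U_T(\ell)\le(1+2\varepsilon)\|\ell\|_1\qquad\text{for all }\ell\text{ and }T. \tag{5}
$$

### B.2: The Induction

We prove the three bounds together by induction on $T$. They hold for $T=0$, because $\|\mathbf 1^\top+\zeta\|_1=8$. Assume them for $T-1$, and take a firing sequence of length at most $T$. Firing a zero coordinate has no effect, so we delete all such steps.

**Starting from a flag.** Let $\ell=(0,0,e_l^\top)$. The empty sequence has payoff below 1, and a reset gives payoff 0. Otherwise the first step is $\mathsf H(l,s)$. It collects $\frac12$ and leaves $s\eta(-\mathbf 1^\top,\mathbf 1^\top,0)$. By subadditivity and the induction hypothesis with $\zeta=0$, the payoff is at most $\frac12+16\eta=1$.

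**Starting from a block.** Put $\mu=\mathbf 1^\top+\zeta$. Its entries lie in $[\frac12,\frac32]$ and sum to 8. Define the *regular prefix* of the sequence as follows.

- For $\ell=(\mu,0,0)$, it is the longest initial segment of $\mathsf X$ instructions with one common letter $\sigma$.
- For $\ell=(0,\mu,0)$, it is the longest initial segment of $\mathsf Y$ instructions.

These instructions send no mass to their own block. They therefore fire distinct coordinates, which form a set $J\subseteq\{1,\dots,8\}$. Let $\ell'$ be the vector after the prefix, and let $V$ be the amount collected. The starting block of $\ell'$ has entry $\mu_i$ for $i\notin J$ and zero for $i\in J$.

In the $x$-case, the other entries are
$$
\ell'_{y_j}=\eta\sum_{i\in J}\mu_i\big(1+N_\sigma(i,j)\big),\qquad\ell'_{h_l}=\eta\sigma_l\sum_{i\in J}\mu_i. \tag{6}
$$
In the $y$-case, the flags are zero and
$$
\ell'_{x_i}=-\eta\Big(\mu_i\mathbb I\{i\in J\}+\sum_{j\in J}\mu_j\Big). \tag{7}
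$$
No cancellation occurs in the prefix. By (4),
$$
V+\|\ell'\|_1=8+\Delta, \tag{8}
$$
where $\Delta=\varepsilon\sum_{i\in J}\mu_iq_i$ in the $x$-case with $\sigma=\star$, and $\Delta=0$ otherwise. In particular $\Delta\le4\varepsilon$.

*Case 1: the whole block is fired.* Since $\mu q=\zeta q\le0$, we have $\Delta\le0$. By (6) and (7), the vector $\ell'$ is respectively
$$
8\eta\big(0,\ \mathbf 1^\top+\zeta N_\sigma/8,\ \sigma\big)\qquad\text{or}\qquad-9\eta\big(\mathbf 1^\top+\zeta/9,\ 0,\ 0\big).
$$
The vector $\zeta/9$ is safe. So is $\zeta N_\sigma/8$: its entries sum to zero, they have magnitude at most $\frac14$, and $\zeta N_\sigma N_wq\le0$ for all $w$.

Split $\ell'$ into its block and its individual flags. Subadditivity and the induction hypothesis give $U_{T-1}(\ell')\le\|\ell'\|_1$. By (8), the payoff is at most 8.

*Case 2: the block is unfinished and the sequence ends.* Some $\mu_i\ge\frac12$ remains, so $\|\ell'\|_1\ge\frac12$. The payoff is
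$$
V+(1-8\varepsilon)\|\ell'\|_1\le8+4\varepsilon-4\varepsilon=8 .
$$

*Case 3: the block is unfinished and another instruction $a$ follows.* We claim that this step has $\Lambda\ge\eta^2/4$.

By (6) and (7), every nonzero entry of $\ell'$ has magnitude at least $\eta/4$. This proves the claim if $a$ is a reset. If $J$ is empty, maximality of the prefix forces $a$ to be a reset.

Now suppose that $J$ is nonempty and $a$ is an assignment. Every nonzero entry of its vector $r$ has magnitude at least $\eta/2$. A cancellation at any one coordinate therefore gives $\Lambda\ge2(\eta/4)(\eta/2)=\eta^2/4$. It remains to exhibit one.

In the $x$-case, some $x$-entry of $\ell'$ is positive, no $x$-entry is negative, all $y$-entries are positive, and flag $l$ has sign $\sigma_l$. There are three possibilities.

- If $a$ is an $\mathsf X$ instruction, its letter differs from $\sigma$. It cancels mass at a flag where the two letters differ.
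- If $a$ is a $\mathsf Y$ instruction, it sends negative mass to every $x$-coordinate. It cancels mass at a positive one.
- If $a$ is an $\mathsf H$ instruction, it sends negative mass either to all of $x$ or to all of $y$. Both blocks contain a positive entry.

In the $y$-case, the flags are zero, so $a$ must be an $\mathsf X$ instruction. It fires a negative entry and sends negative mass to every $y$-coordinate. Some $y$-entry is still positive, so cancellation occurs. This proves the claim.

Use (4) for this step and (5) for the remaining steps. Since $\|F_a\ell'\|_1\le\|\ell'\|_1\le8$ and $|\beta|\le\varepsilon/2$, the payoff is at most
$$
V+\|\ell'\|_1+4\varepsilon-\Lambda+16\varepsilon\ \le\ 8+24\cdot2^{-20}-2^{-12}\ <\ 8 .
$$
This completes the induction. ∎

## Appendix C: Products of Instructions

In this appendix, iterates are generated by full instructions: $\theta\leftarrow P_a\theta$.

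### C.1: Proof of Lemma 3

**Boundedness.** The instance has no solution, so $\zeta_0$ is safe. Lemma 2 and subadditivity give
$$
U_T(c)\le(8+8+3)/19=1\qquad\text{for all }T .
$$

Let $\|\theta_0\|_\infty\le1-8\varepsilon$, and suppose that $|z_1|,|z_2|\le1$ up to time $t$. Applying (3) to the inner instructions in reverse order shows that, at time $t$,
$$
|\ell v|\le U_t(\ell)\qquad\text{for every }\ell .
$$
In particular $|cv|\le1$, and (5) gives $\|v\|_\infty\le1+2\varepsilon$.

Each of $\mathsf Z_1$, $\mathsf Z_2$, the leak and the resets then preserves $|z_1|,|z_2|\le1$. By induction, $\|\theta_t\|_\infty\le1+2\varepsilon$ for all $t$. Hence every product has norm at most $B$.

**Contraction.** Take three consecutive complete sequences, and let $\|\theta_0\|_\infty\le1/B$. All iterates have norm at most 1, so $|cv|\le1$ throughout.

The first sequence resets $z_1$. From then on, $|z_1-z_2|\le1$. Indeed, the leak preserves this difference, and a reset of $z_1$ or $z_2$ leaves it at most 1 in magnitude. After $\mathsf Z_1$ or $\mathsf Z_2$, it equals $(cv-z_2)/2$ or $(cv+z_1)/2$, respectively.

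Let $t_1$ be a time just after a leak in the second sequence. Then $|z_1|,|z_2|\le\frac12$ at $t_1$. Let $t_2$ be the first time by which every inner coordinate has been written since $t_1$. This happens by the end of the third sequence.

Let $k$ be the coordinate written at step $t_2$. It is constant on $[t_1,t_2)$. On that interval put $g=c_kv_k$ and $m=|c_k|\in[\frac1{38},\frac3{38}]$. Then
$$
|g|\le m,\qquad|cv-g|\le1-m .
$$
Define $\tilde z_1=z_1-g/3$ and $\tilde z_2=z_2+g/3$. In these variables the instructions become
$$
\begin{aligned}
\mathsf Z_1:&\quad\tilde z_1\leftarrow\tfrac12\big(\tilde z_2+(cv-g)\big),\\
\mathsf Z_2:&\quad\tilde z_2\leftarrow\tfrac12\big(\tilde z_1-(cv-g)\big),\\
\text{leak}:&\quad(\tilde z_1,\tilde z_2)\leftarrow\tfrac12(\tilde z_1-\tilde z_2,\ \tilde z_2-\tilde z_1).
\end{aligned}
$$
A reset of $z_i$ leaves $|\tilde z_i|\le m/3$. At time $t_1$ we have $|\tilde z_i|\le\frac12+\frac m3\le1-m$. Thus $|\tilde z_i|\le1-m$ throughout $[t_1,t_2]$, and
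$$
|z_i|\le1-\tfrac23m\le\tfrac{56}{57}.
$$

At time $t_2$, every inner coordinate holds a value written during this interval. That value is zero for a reset. An inner assignment has $b\ge\frac12$ and $\|r\|_1+b\le1+\varepsilon$, so it writes a value of magnitude at most
$$
\|r\|_1+\tfrac{56}{57}b\le1+\varepsilon-\tfrac1{114}\le\tfrac{119}{120}.
$$
Therefore $\|\theta_{t_2}\|_\infty\le\frac{119}{120}$. The remaining instructions increase the norm by a factor of at most $B$. The whole product has norm at most $\frac{119}{120}B^2<0.992$. ∎

### C.2: Proof of Lemma 4

Choose a word $w$ with $\zeta_0N_wq>0$. It contains no stop letter.

**Step 1: a firing sequence that collects more than 1.** Start from $\ell=c$. Fire $\mathsf H(l,-1)$ for all $l$, and then $\mathsf Y(j)$ for all $j$. The first group adds a positive constant to all $x$-entries and a negative constant to all $y$-entries. The second group empties $y$ and adds a positive constant to all $x$-entries. No cancellation occurs, and the result is $(M\mathbf 1^\top+\zeta_0/19,0,0)$ with positive $x$-entries, for some $M>0$.

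More generally, let $\ell=s(\mu,0,0)$, where $s=\pm1$, the vector $\mu=M\mathbf 1^\top+\zeta$ is positive, and $\zeta\mathbf 1=0$. A *round* with letter $\sigma$ has three parts.

1. Fire $\mathsf X(i,\sigma)$ for all $i$. This gives $s\eta\,(0,\ 8M\mathbf 1^\top+\zeta N_\sigma,\ 8M\sigma)$, whose $y$-entries have sign $s$.
2. Fire $\mathsf H(l,\sigma_l)$ for all $l$. Each firing clears its flag and adds $8s\eta^2M(-\mathbf 1^\top,\mathbf 1^\top,0)$.
3. Fire $\mathsf Y(j)$ for all $j$. This gives $-s(\mu',0,0)$, where $\mu'=M'\mathbf 1^\top+\eta^2\zeta N_\sigma$ is positive.

No cancellation occurs in a round, and the $\ell_1$-norm is multiplied by at most $11\eta<1$. The bonus terms in (4) sum to $\varepsilon\zeta q$ if $\sigma=\star$, and to zero otherwise.

Perform rounds with the letters of $w$, followed by $n\ge1$ rounds with $\star$. Since $N_\star=0$, only the first stop round has a nonzero total bonus. By (4), the total amount collected is
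$$
\rho=1+\tfrac{\varepsilon}{19}\eta^{2|w|}\zeta_0N_wq-\|\ell_{\rm final}\|_1 ,
$$
where $|w|$ is the length of $w$. For large $n$ we have $\rho>1$.

**Step 2: the forward sequence.** Reset all inner coordinates. Then execute the instructions of Step 1 in reverse order, choosing each sign $\pm$ to be the sign of the entry that the instruction fired. These instructions do not change $z$. By (3), they end with $cv=\rho z$. Choosing all signs oppositely gives $cv=-\rho z$.

**Step 3: feedback.** Produce $cv=\rho z$ and apply $\mathsf Z_1$. Then produce $cv=-\rho z$, for the new value of $z$, and apply $\mathsf Z_2$. The effect is
$$
z_1'=\tfrac12z_2+\tfrac\rho4(z_1+z_2),\qquad z_2'=\tfrac12z_1'+\tfrac\rho4(z_1'+z_2).
$$
This sends every nonzero nonnegative pair to a positive pair. On positive pairs it multiplies $\min\{z_1,z_2\}$ by at least $(1+\rho)/2>1$. Repeating it gives unbounded growth. By linearity, the same holds for nonzero nonpositive pairs.

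Finally, take any $\theta\ne0$ and reset all coordinates except one nonzero coordinate. If that coordinate is inner, apply $\mathsf Z_1$. This makes $z_1\ne0$, because $c$ has no zero entry. Now exactly one of $z_1,z_2$ is nonzero, and Step 3 applies. ∎

## Appendix D: Proofs of the Main Results

**Lemma 5.** *Suppose that the PCP instance has no solution. Let*
$$
M_t=I+\sum_a\nu_t(a)(P_a-I),\qquad \nu_t(a)\ge0,\qquad\sum_a\nu_t(a)\le1,
$$
*and let $M_{s:t}=M_{t-1}\cdots M_s$. Then $\|M_{s:t}\|_\infty\le B$. If also $\sum_t\nu_t(a)=\infty$ for every $a$, then $M_{s:t}\to0$ as $t\to\infty$, for each $s$.*

*Proof.* Choose independent random matrices $Q_t$ by selecting $P_a$ with probability $\nu_t(a)$, and $I$ with the remaining probability. Then $M_{s:t}=\mathbb E[Q_{t-1}\cdots Q_s]$, and the bound follows from Lemma 3.

If all the sums diverge, the second Borel–Cantelli lemma shows that almost surely every instruction is selected infinitely often. The selected sequence then splits into infinitely many complete sequences. By Lemma 3, the random product tends to zero. Bounded convergence finishes the proof. ∎

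### D.1: Proof of Theorem 1

**Part (I).** Fix a trajectory. By (2), Lemma 5 applies with $\nu_t(a)=\alpha_t\kappa_a\mathbb I\{A_t=a\}$. It gives the bound, since $B<2$, and it gives convergence if the trajectory is exploring. The argument holds for each trajectory separately, so it covers history-dependent behavior.

**Part (II).** Every matrix in (2) has its eigenvalues in $\{1,1-\alpha_t\kappa_a\}$ and is therefore invertible. Hence $\theta_t\ne0$ along every trajectory. We build the trajectory in stages $n=1,2,\dots$, each with two phases.

*Exploration.* The step-sizes have infinite sum over the even times or over the odd times. Fix such a parity. For each pair $(s,a)$ in turn, play $a$ at times of this parity and $s$ at the other times. Continue until the visits to $(s,a)$ in this stage have total step-size at least 1.

*Amplification.* By Lemma 4, some finite sequence of full instructions takes the current iterate to norm greater than $n$. Since $P_a^2=P_a$, playing action $a$ at times $t,\dots,t'$ applies the matrix
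$$
P_a+\prod_{j=t}^{t'}(1-\alpha_j\kappa_a)\,(I-P_a),
$$
which tends to $P_a$ as $t'\to\infty$. Replace each instruction by a sufficiently long run of the corresponding action. By continuity, the resulting iterate has norm greater than $n$.

The trajectory is exploring, and its iterates are unbounded. The MDP is deterministic, so a behavior policy can generate this trajectory with probability one.

Thus the target policy is universally stable if and only if the PCP instance has no solution. The solvable instances are recursively enumerable. By Fact 1, the unsolvable instances are therefore neither decidable nor recursively enumerable. The same follows for the universally stable target policies. ∎

### D.2: Proof of Corollary 1

In our MDP, a stationary behavior with full support has the key matrix
$$
A(d)=\sum_ad(a)\kappa_a(P_a-I),
$$
where $d>0$ is its vector of action frequencies. The statement that $A(d)$ is Hurwitz for every positive probability vector $d$ is a first-order sentence over the reals. It is therefore decidable (Tarski 1951).

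If the PCP instance has no solution, Lemma 5 with $\nu_t(a)=\alpha\kappa_ad(a)$ gives $(I+\alpha A(d))^t\to0$ for small $\alpha>0$. Hence every $A(d)$ is Hurwitz.

Suppose that an algorithm decided universal stability under the promise. Given a PCP instance, first test the sentence above. If it is false, the instance has a solution. If it is true, the promise holds, and the algorithm decides the instance by Theorem 1. This contradicts Fact 1. ∎

### D.3: Proof of Corollary 2

Use the transition probabilities $\pi(a'|a)$ of Section 4. Then
$$
\theta_{t+1}=M_t\theta_t+\alpha_t\xi_t ,
$$
where $M_t$ is the deterministic matrix of Lemma 5 with $\nu_t(a)=\alpha_t\kappa_ad_t(a)$. The $\xi_t$ are martingale differences with $\|\xi_t\|_2\le C\|\theta_t\|_2$ for a constant $C$. By their orthogonality,
$$
\mathbb E\|\theta_t\|_2^2\le\|M_{0:t}\theta_0\|_2^2+C^2\sum_{s<t}\alpha_s^2\,\|M_{s+1:t}\|_2^2\;\mathbb E\|\theta_s\|_2^2 .
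$$

Suppose that the instance has no solution. The products $M_{s:t}$ are uniformly bounded and $\sum_s\alpha_s^2<\infty$, so the discrete Gronwall inequality bounds $\mathbb E\|\theta_t\|_2^2$ uniformly in $t$. Each $M_{s:t}$ tends to zero by Lemma 5. Dominated convergence then shows that the right-hand side tends to zero.

If the instance has a solution, let $d_t$ be the point mass at the action $A_t$ from Theorem 1(II). Then $\sum_t\alpha_td_t(a)=\infty$ for every $a$. The mean $\mathbb E\theta_t$ follows (2) and is unbounded, so $\mathbb E\|\theta_t\|_2^2$ is unbounded. Fact 1 completes the proof. ∎

### D.4: Proof of Corollary 3

Take the rank-one matrices $G_a=P_a-I$ for all non-null instructions. They satisfy
$$
e^{\tau G_a}=e^{-\tau}I+(1-e^{-\tau})P_a .
$$
If the PCP instance has no solution, Lemma 5 bounds every product of these exponentials by $B$, so all solutions are bounded.

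If it has a solution, then $e^{\tau G_a}$ is invertible and tends to $P_a$ as $\tau\to\infty$. The amplification phases of Appendix D.1, with each switching interval of length at least 1, give an unbounded solution. Fact 1 completes the proof. ∎
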